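# One Date Can Give an Extension of ORD-Horn Any Complexity in NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Horn disjunctive linear relations (Horn DLRs) are tractable whichever rational constants they mention. We ask how much a constant can matter when the Horn condition fails in a single clause. We construct one fixed relation $R$, defined by Horn DLRs and one further clause with two convex disjuncts. Satisfiability is polynomial for $R$ together with all Horn clauses over difference constraints with integer constants, a class that includes ORD-Horn. Nevertheless, for every problem in NP there is a rational $\tau$ such that also allowing the constraint $x=\tau$ makes satisfiability polynomial-time Turing equivalent to that problem. With finitely many such dates, every monotone assignment of NP complexities to the non-empty sets of dates occurs. If P≠NP, it is undecidable which dates preserve tractability.

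## Introduction

The complexity of qualitative temporal reasoning is well understood. A subclass of Allen's algebra (Allen 1983) that contains the basic relations either lies within the tractable ORD-Horn algebra or is NP-complete (Nebel & Bürckert 1995). Jonsson and Bäckström (1996), and independently Koubarakis (2001), added metric information to ORD-Horn by means of Horn DLRs. These are disjunctions of linear disequations with at most one convex linear relation.

Known results make the Horn condition look like a sharp boundary. For finite languages that contain $x+y=z$, $x\le y$ and $x=1$, any DLR-definable relation without a Horn definition causes NP-completeness (Bodirsky, Jonsson, & von Oertzen 2012). Such languages can define every rational number. A temporal formalism often cannot: it may compare time points, count whole days, and name a few special dates. For Horn DLRs it makes no difference which dates have names. We ask what a single date can cost in a formalism that contains ORD-Horn and misses the Horn condition by one clause.

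To see how such a clause behaves, consider two trains Y and Z on a line with $n$ legs.

- The trains depart together at a given time and arrive together at a given time.
- On no leg is Z faster than Y.
- If they take equally long on a leg, then that time is close to one of two values scheduled for the leg.

Only the last rule is non-Horn, and it applies only in case of a tie. If the rules for one leg are dropped, the resulting slack can be used to break all the other ties. If all rules are present, every leg is a tie and we face a subset-sum problem. Thus the non-Horn clause takes effect only when an instance describes a complete journey.

We build a relation $R$ in which a date determines which journeys can be described. Without dates, $R$ can be combined in polynomial time with ORD-Horn and with Horn clauses over *integer* difference constraints. With one suitable rational date, the same formalism is equivalent, under polynomial-time Turing reductions, to any prescribed problem in NP. The relation is the same for all problems. The main difficulty is the upper bound, since an instance may use $\le$, $\neq$ and Horn clauses to connect the arguments of $R$ in unintended ways. We handle this by three deformations of solutions, none of which these clauses can detect.

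We first recall what is needed about Horn DLRs. We then define $R$, choose the dates, and prove the main result, Theorem 14. A comparison with earlier classifications and a discussion follow.

## Disjunctive Linear Relations

Variables range over the reals and all coefficients are rational.

**Definition 1** A *linear relation* compares two linear polynomials by one of $<,\le,=,\neq,\ge,>$. It is a *disequation* if the symbol is $\neq$, and *convex* otherwise. A *DLR* is a disjunction of linear relations. It is *Horn* if at most one disjunct is convex. A set of DLRs *entails* an equation if all its solutions satisfy the equation.

**Theorem 2** (Jonsson & Bäckström 1996) Satisfiability of a finite set $\Phi$ of Horn DLRs is decidable in polynomial time. If $\Phi$ is satisfiable, one also obtains a polyhedron $P$ and hyperplanes $H_1,\dots,H_l$, none containing $P$, such that the solution set of $\Phi$ contains $P\setminus\bigcup_i H_i$ and is contained in $P$.

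The second sentence is established in the proofs of their Lemmas 14 and 15. The polyhedron is defined by the convex clauses present when their algorithm accepts. We also use their Lemma 13: a convex set covered by finitely many hyperplanes lies in one of them.

**Lemma 3** Let $\Phi$ be a satisfiable finite set of Horn DLRs.

1. Whether $\Phi$ entails a given linear equation is decidable in polynomial time.
2. For every finite list of linear equations, $\Phi$ has a *generic* solution, meaning one that satisfies only the entailed equations of the list.
3. If a variable takes only countably many values in the solutions of $\Phi$, then it takes only one. This value is computable in polynomial time.

**Proof:** For (1), add the negated equation and apply Theorem 2. For (2), an equation that is not entailed does not hold throughout $P$. Hence the hyperplanes of these equations and the $H_i$ do not cover $P$.

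For (3), take $\alpha\in P\setminus\bigcup_iH_i$ and suppose that the variable has another value at some $\alpha'\in P$. The segment from $\alpha$ to $\alpha'$ meets each $H_i$ at most once, so the variable takes uncountably many values in solutions. Thus it is constant on $P$, and linear programming finds its value. □

We now define the problems to be studied.

**Definition 4** An *integral clause* is a Horn DLR in which each linear relation compares a variable $x$, or a difference $x-y$, with an integer written in binary. Let $R$ be a relation over the reals and let $\Theta$ be a finite set of rationals, called *dates*. An instance of $\mathrm{Sat}(R,\Theta)$ is a finite set of integral clauses, constraints $R(x_1,\dots,x_l)$, and constraints $x=\tau$ with $\tau\in\Theta$. The question is whether it has a solution.

**Lemma 5** Let the assignment $\alpha$ satisfy a finite set of integral clauses. Then so do the following assignments.

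1. $g\circ\alpha$, where $g:\mathbb R\to\mathbb R$ is strictly increasing, $g(0)=0$ and $g(\xi+1)=g(\xi)+1$.
2. $\alpha+\varepsilon(\varphi\circ\alpha)$, where $\varphi:\mathbb R\to\mathbb R$ is any function of period 1 with $\varphi(0)=0$, and $\varepsilon>0$ is small enough.

**Proof:** The map $g$ fixes the integers and preserves the order between $\xi$ and $\xi'+j$ for every integer $j$. This gives (1).

For (2), consider one linear relation. If its two sides are equal under $\alpha$, they remain equal, since $\varphi$ is periodic and vanishes on the integers. Otherwise their order is unchanged for small $\varepsilon$. □

## An Almost Horn Relation

The relation $R$ has a Horn part, which follows the computations of a fixed machine, and a part that describes one leg of a journey. The first part uses two familiar ideas. Configurations are represented by digit expansions, as in (Koiran, Cosnard, & Garzon 1994). Steps are checked by a finite automaton that reads two configurations in parallel, as in the theory of automatic structures (Khoussainov & Nerode 1995).

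Fix a nondeterministic universal Turing machine $U$ with one right-infinite tape, which includes seven binary output tracks. Started on a program for a partial function, $U$ guesses an argument and runs the program on it, with polynomial overhead. If the result is a 7-tuple of binary words, $U$ writes them on the output tracks and enters its final state. It enters that state in no other case.

We write a configuration as an infinite word over $\Sigma=\{0,\dots,D-1\}$, where $D\ge2$. Each letter records the contents of a cell, and exactly one letter also records the head and the state. The letter 0 is a blank cell without the head, and all but finitely many letters are 0. Finite words are padded with zeros.

Put $B=D^8+1$. The *value* of a word $\omega$ over $\{0,\dots,B-1\}$ is $[\omega]=\sum_{i\ge1}\omega_iB^{-i}$. The *expansion* of $\xi\in[0,1)$ is its base-$B$ expansion that does not end in an infinite run of the digit $B-1$. For $f_0,\dots,f_7\in\Sigma^\omega$, the letterwise sum $\sum_jD^jf_j$ has digits at most $B-2$. It is therefore the expansion of $\sum_jD^j[f_j]$.

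Consider a deterministic finite automaton over $\{0,\dots,B-1\}$ with a partial transition function $\delta$. A state *accepts* an infinite word if the run from that state never gets stuck. We fix such an automaton with states $q_0,q_1,q_2$ that have the following properties.

- **(A0)** The state $q_0$ has a loop for each letter of $\Sigma$, and no other incoming or outgoing transitions.
- **(A1)** For a configuration $c$ and $f\in\Sigma^\omega$, the state $q_1$ accepts $c+Df$ iff $f$ is a successor configuration of $c$.
- **(A2)** For a configuration $c$ and $f_1,\dots,f_7\in\Sigma^\omega$, the state $q_2$ accepts $c+\sum_{j=1}^7D^jf_j$ iff $c$ is final and has output $(f_1,\dots,f_7)$.

For (A1), the automaton remembers the last two digits. It checks that $c$ and $f$ agree outside the three cells around the head, and that these cells change according to an instruction of $U$. Property (A2) is checked letter by letter.

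The *sorts* are the states of the automaton and three further symbols C, Y and Z. Number them $1,\dots,\kappa$. The *zone* of sort $j$ is the interval $[\,j/(\kappa+1),\,(j+1)/(\kappa+1))$. The *reading* of a point $x$ in this zone is $(\kappa+1)x-j\in[0,1)$. The zones are pairwise disjoint subsets of $(0,1)$.

Declaring that an argument has a sort means two things. Two unit clauses confine the argument to its zone, and in all other clauses its name stands for its reading. Since readings are affine functions, the resulting clauses are still DLRs.

For $r\ge0$, let $N(e,r)$ be the open interval $(e-r,e+r)$ if $r>0$, and $\{e\}$ if $r=0$. The condition $x\in N(e,r)$ is expressed by the Horn DLRs
$$x-e\le r,\quad e-x\le r,\quad (x-e\ne r\vee r=0),\quad (e-x\neq r\vee r=0).$$

**Definition 6** We define the following finitely many relations.

- For each transition $\delta(q,i)=q'$, the relation $\mathrm{Digit}_{q,i}(x,x')$ has sorts $q,q'$ and the clause $Bx=i+x'$.
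- For each state $q$ that accepts $000\cdots$, the relation $\mathrm{Zero}_q(x)$ has sort $q$ and the clause $x=0$.
- $\mathrm{Step}(h,c,f,c')$ has sorts $q_1,\mathrm C,q_0,\mathrm C$ and the clause $h\ne c+Df\vee c'=f$. Its *guard* is the equation $h=c+Df$.
- $\mathrm{Leg}(h,c,f_1,\dots,f_7,y,y',z,z')$ has sorts $q_2,\mathrm C,q_0,\dots,q_0,\mathrm Y,\mathrm Y,\mathrm Z,\mathrm Z$. Its *guard* is $h=c+\sum_jD^jf_j$.

To state the clauses of Leg, write its *parameters* $(f_1,\dots,f_7)$ as $(e,r,e',r',d,a,\eta)$ and put
$$\Delta=(z'-e')-(z-e)+d.$$
The clauses are the following, each with the negated guard added as a further disjunct.

- **(L1)** The clauses expressing $y,z\in N(e,r)$ and $y',z'\in N(e',r')$.
- **(L2)** $y'-y\le z'-z$.
- **(L3)** $y'-y\ne z'-z\vee\Delta\ge-\eta$, and $y'-y\ne z'-z\vee\Delta\le a+\eta$.
- **(L4)** $y'-y\ne z'-z\vee\Delta\le\eta\vee\Delta\ge a-\eta$.

The relation $R$ is the Cartesian product of all these relations.

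The only non-Horn clause in the definition of $R$ is (L4), which has two convex disjuncts. We call $y'-y=z'-z$ the *tie equation*. When the guard and the tie equation hold, (L3) and (L4) say exactly that $\Delta$ is within $\eta$ of $0$ or of $a$.

An $R$-constraint is a conjunction of constraints from its factors. Conversely, each factor is non-empty, so a constraint from one factor can be written as an $R$-constraint with fresh variables in the other positions. We may therefore work with the factors directly.

## Choosing the Dates

Fix $k\ge1$ and, for each non-empty $T\subseteq\{1,\dots,k\}$, a language $L_T\subseteq\{0,1\}^*$ in NP. The case of one date is $k=1$. A *query* is a pair $(T,v)$, encoded as a binary word $w$. We call $T$ its *type*, and we call the query *true* if $v\in L_T$.

Positive one-in-three satisfiability is NP-complete (Garey & Johnson 1979, LO4). So in polynomial time we can map each query $w$ to an instance of that problem which is satisfiable iff $w$ is true. Let it have $m\ge1$ clauses and $n$ variables. By adding unused variables, assume $n\ge k$.

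We pass to subset sum by the usual digit encoding (Karp 1972). Let $a_t$ be the sum of $B^{j-1}$ over the clauses $j$ that contain variable $t$, and let $s=\sum_{j=1}^mB^{j-1}$. As $B>3$, adding the $a_t$ causes no carries. Hence $\sum_ta_t<B^m$, and
$$w\text{ is true}\iff \sum_{t=1}^nb_ta_t=s\ \text{ for some }b\in\{0,1\}^n. \tag{1}$$

For $0\le t\le n$, let $\pi(w,t)$ be the binary word $1^{|w|}\,0\,w\,1^t\,0$. No such word is a prefix of another. Define the following numbers, all of which depend on $w$:

- $u=B^{-(2|w|+n+m+3)}$ and $\eta=B^{-n}u$;
- $e_t=[\pi(w,t)1]$;
- $r_0=r_n=0$, and $r_t=B^mu$ for $0<t<n$;
- $d_n=su$, and $d_t=0$ for $t<n$.

The *window* $W_{w,t}$ is $N(e_t,r_t)$. Writing $\pi=\pi(w,t)$, we have $r_t\le B^{-|\pi|-1}$. So the window lies in the interior of the interval of numbers whose expansion begins with $\pi$. In particular, **all windows, over all $w$ and $t$, are pairwise disjoint.**

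For $1\le t\le n$, put
$$\mathrm{par}(w,t)=(e_{t-1},\,r_{t-1},\,e_t,\,r_t,\,d_t,\,a_tu,\,\eta).$$
Each entry is the value of a binary word that is computable in polynomial time.

If $w$ has type $T$, the *owner* of $(w,t)$ is $t$ when $t\in T$, and $\min T$ otherwise. Since $n\ge k$, the owners of $(w,1),\dots,(w,n)$ are exactly the elements of $T$.

For each $i\le k$, take a polynomial-time program that returns the seven words of $\mathrm{par}(w,t)$ on the pairs $(w,t)$ owned by $i$, and returns nothing on other arguments. Let $c^i$ be the initial configuration of $U$ for this program. **The date $\tau_i$ is the point of zone C with reading $[c^i]$.** It is rational, since $c^i$ has finitely many non-zero letters.

**Lemma 7** For points $z_t\in W_{w,t}$, $0\le t\le n$, put $\Delta_t=(z_t-e_t)-(z_{t-1}-e_{t-1})+d_t$.

1. If every $\Delta_t$ is within $\eta$ of $0$ or of $a_tu$, then $w$ is true.
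2. If $w$ is true, there are points $z_t=p_{w,t}\in W_{w,t}$ for which $\Delta_t\in\{0,a_tu\}$ for every $t$.

**Proof:** For part 1, we have $z_0=e_0$ and $z_n=e_n$, so $\sum_t\Delta_t=su$. Choose $b_t\in\{0,1\}$ with $|\Delta_t-b_ta_tu|\le\eta$. Then $|s-\sum_tb_ta_t|\le nB^{-n}<1$. This difference is an integer, so it vanishes, and $w$ is true by equivalence (1).

For part 2, take $b$ from equivalence (1). Put $p_{w,n}=e_n$, and $p_{w,t}=e_t+u\sum_{i\le t}b_ia_i$ for $t<n$. The partial sums are less than $B^m$, so these points lie in their windows. Moreover $\Delta_t=b_ta_tu$ for every $t$. □

## Satisfiability with Dates

Throughout this section, $S\subseteq\{1,\dots,k\}$ and $\Theta_S=\{\tau_i\mid i\in S\}$. Let $\mathrm{All}(S)$ be the following problem: given a finite list of queries whose types are subsets of $S$, decide whether all of them are true. We show that $\mathrm{Sat}(R,\Theta_S)$ is equivalent to $\mathrm{All}(S)$, beginning with the lower bound.

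**Lemma 8** $\mathrm{All}(S)$ has a polynomial-time many-one reduction to $\mathrm{Sat}(R,\Theta_S)$.

**Proof:** Instances on disjoint sets of variables can be joined, so it suffices to treat one query $w$.

Suppose that a state $q$ accepts a finite word padded with zeros. Take a chain of Digit constraints that follows the run and ends with a Zero constraint. This chain has a unique solution, in which the reading of the first variable is the value of the word. We call this *pinning* the variable to the word.

Fix $t\in\{1,\dots,n\}$, and let $i\in S$ be the owner of $(w,t)$. In polynomial time, construct a computation $c_0=c^i,c_1,\dots,c_l$ of $U$ that ends in a final configuration with output $\mathrm{par}(w,t)$. Introduce a variable for each $c_j$, and set the first one equal to $\tau_i$.

For each $j<l$, impose Step between the variables for $c_j$ and $c_{j+1}$, with $f$ pinned to $c_{j+1}$ and $h$ pinned to $c_j+Dc_{j+1}$. These constraints are satisfiable. By induction, they force the variable for $c_j$ to have reading $[c_j]$.

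Now impose Leg with the variable for $c_l$ as its argument $c$. Pin $f_1,\dots,f_7$ to the output words and $h$ to $c_l+\sum_jD^jf_j$. Let the last four arguments be $y_{t-1},y_t,z_{t-1},z_t$. The guard of this constraint is forced to hold. Do this for every $t$, using fresh variables apart from the $y_t$ and $z_t$.

If $w$ is true, give $y_t$ and $z_t$ the reading $p_{w,t}$. This yields a solution by Lemma 7(2).

Conversely, in any solution, (L1) gives the readings $y_0=z_0=e_0$ and $y_n=z_n=e_n$. The $n$ inequalities (L2) then sum to an equality, so each of them is an equality. By (L3), (L4) and Lemma 7(1), $w$ is true. □

For the upper bound, let $I$ be an arbitrary instance of $\mathrm{Sat}(R,\Theta_S)$.

**Definition 9** The *skeleton* $\Phi$ of $I$ consists of all clauses of $I$ except those of the forms (L3) and (L4). A Leg constraint is *active* if $\Phi$ entails its guard. It is *tight* if $\Phi$ entails both its guard and its tie equation.

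The skeleton is a set of Horn DLRs. In the next four lemmas we assume that it is satisfiable. The first of them shows that an instance cannot force a guard with unintended parameters.

**Lemma 10** For every active constraint there is a pair $(w,t)$, with owner in $S$, such that the constraint has parameters $\mathrm{par}(w,t)$ in every solution of $\Phi$. This pair, the *index* of the constraint, is computable in polynomial time.

**Proof:** Call a configuration *reachable* if $U$ can reach it from some $c^i$ with $i\in S$. We give each point of $[0,1)$ a non-negative *speed* $\varphi$.

- In zone C, the speed is 0 if the reading is the value of a reachable configuration, and 1 otherwise.
- In the zone of a state $q$, run the automaton from $q$ on the expansion of the reading. If the run is infinite, the speed is 0. If it gets stuck after exactly $j$ transitions, the speed is $B^{-j}$ for $q=q_0$, and $\sqrt2\,B^{-j}$ for $q\ne q_0$.
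- Everywhere else, the speed is 0.

Extend $\varphi$ to $\mathbb R$ with period 1. Let $\alpha$ be any solution of $\Phi$. We claim that $\alpha_\varepsilon=\alpha+\varepsilon(\varphi\circ\alpha)$ is a solution for all small $\varepsilon>0$. All zones have the same length, so each reading moves by the same multiple of its speed.

The integral clauses are preserved by Lemma 5(2). Variables stay in their zones, since the zones are open on the right. Variables in Zero constraints and in date constraints have speed 0.

Consider $\mathrm{Digit}_{q,i}(x,x')$. Under $\alpha$, the expansion of $x$ is the digit $i$ followed by the expansion of $x'$. By (A0), either both sorts are $q_0$ or neither is. Hence the speed of $x'$ is $B$ times that of $x$, and $Bx=i+x'$ is preserved.

For a Step or Leg constraint there are three cases.

*The guard is false under $\alpha$.* It remains false for small $\varepsilon$, so the constraint holds.

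*The guard is true and one of its arguments has non-zero speed.* The left side of the guard has speed zero or an irrational speed. The right side has a rational speed, which is positive unless all its arguments have speed zero. The two speeds therefore differ. The guard is false under $\alpha_\varepsilon$, and the constraint holds.

*The guard is true and all its arguments have speed zero.* Then $c$ represents a reachable configuration, and the arguments of sort $q_0$ have expansions in $\Sigma^\omega$. The expansion of $h$ is the corresponding letterwise sum, and it is accepted. For Step, (A1) shows that $f$ represents a reachable configuration. Since $c'=f$, the argument $c'$ also has speed zero. For Leg, the remaining arguments have sorts Y and Z and hence speed zero. In both cases no argument moves. This proves the claim.

The guard of an active constraint holds under both $\alpha$ and $\alpha_\varepsilon$, so the constraint falls under the third case. By (A2), its parameters under $\alpha$ are the output of a reachable final configuration. They therefore equal $\mathrm{par}(w,t)$ for some pair with owner in $S$.

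There are only countably many such tuples. By Lemma 3(3), the parameters do not depend on $\alpha$ and can be computed in polynomial time. The parameter $e'=[\pi(w,t)1]$ has reduced denominator $B^{|\pi(w,t)|+1}$. So $\pi(w,t)$ has polynomial length, and we can read off $w$ and $t$. □

From now on, let $\alpha$ be a solution of $\Phi$ that is generic for all guards, all tie equations, and all equations $x=x'$ between variables. Under $\alpha$, every inactive Leg constraint has a false guard. Every active constraint that is not tight satisfies $y'-y<z'-z$.

**Lemma 11** Suppose that some tight constraint has index $(w,t)$. Then there are tight constraints $K_1,\dots,K_n$ with indices $(w,1),\dots,(w,n)$ such that, for each $j<n$, $\Phi$ entails that the argument $z'$ of $K_j$ equals the argument $z$ of $K_{j+1}$.

**Proof:** Let $K$ be tight with index $(w,j)$, where $j<n$, and let $\xi$ be the value of its argument $z'$ under $\alpha$. The reading of $\xi$ lies in the open window $W_{w,j}$. We claim that some tight constraint has an argument $z$ with value $\xi$.

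Suppose not. Add a small $\varepsilon>0$ to every variable whose value is congruent to $\xi$ modulo 1. The integral clauses are preserved by Lemma 5(2). In the other constraints, only arguments of sort Z move, and they stay in their zone. All guards keep their truth values, so only active constraints need to be checked.

As the windows are disjoint, any window imposed on a moved argument by (L1) is $W_{w,j}$, which is open. Increasing an argument $z'$ preserves (L2). An argument $z$ is increased only in constraints that are not tight, and there the inequality in (L2) is strict. So we obtain a solution of $\Phi$.

In $K$, the argument $z'$ has moved, while $y$, $y'$ and $z$ have not. Its tie equation now fails, which contradicts tightness. This proves the claim.

By disjointness of the windows, the constraint given by the claim has index $(w,j+1)$. By genericity, $\Phi$ entails that its argument $z$ equals the argument $z'$ of $K$.

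Symmetrically, let $K$ be tight with index $(w,j)$, where $j>1$, and let $\xi$ be the value of its argument $z$. If no tight constraint had an argument $z'$ with value $\xi$, we could decrease all variables congruent to $\xi$ and break the tie of $K$. So $K$ has a tight predecessor with index $(w,j-1)$. Extending the given constraint in both directions proves the lemma. □

Let $Q$ be the set of queries that occur in the indices of tight constraints.

**Lemma 12** The type of every query in $Q$ is a subset of $S$. If $I$ is satisfiable, then every query in $Q$ is true.

**Proof:** Let $w\in Q$ and take $K_1,\dots,K_n$ from Lemma 11. By Lemma 10, the owners of all pairs $(w,t)$ lie in $S$. This gives the first statement.

A solution of $I$ is a solution of $\Phi$. It therefore satisfies the guards and tie equations of the $K_t$, and the equations that link them. By (L1), (L3) and (L4), the readings of their arguments of sort Z satisfy the hypothesis of Lemma 7(1). □

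The converse is where the tolerance $\eta$ is needed. It leaves enough room around a single subset-sum solution to satisfy all the order constraints and disequations of $I$.

**Lemma 13** If every query in $Q$ is true, then $I$ is satisfiable.

**Proof:** For each $w\in Q$, choose points $p_{w,t}$ as in Lemma 7(2). For $0<\varepsilon<1$, define a map $g$ on $[0,1)$ as follows. A point of zone Y or Z with reading $\xi\in W_{w,t}$, where $w\in Q$, is sent to the point of the same zone with reading
$$(1-\varepsilon)\,p_{w,t}+\varepsilon\,\xi .$$
All other points are fixed. Extend $g$ to $\mathbb R$ by $g(\xi+1)=g(\xi)+1$.

The windows are disjoint intervals, and each is mapped into itself in a strictly increasing way. So $g$ is strictly increasing, and $g(0)=0$. By Lemma 5(1), $g\circ\alpha$ satisfies the integral clauses.

The map $g$ preserves all zones and is the identity on zones other than Y and Z. Hence the date, Digit, Zero and Step constraints still hold. So do the inactive Leg constraints, whose guards remain false.

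Consider an active constraint with index $(w,t)$. If $w\notin Q$, none of its arguments moves. It is not tight, so its tie equation is false, and (L3) and (L4) hold along with (L1) and (L2).

If $w\in Q$, then (L1) is preserved. The quantity $(z'-z)-(y'-y)$ is multiplied by $\varepsilon$, so (L2) is preserved. As $\varepsilon\to0$, the value of $\Delta$ tends to $0$ or to $a_tu$, by Lemma 7(2). Since $\eta>0$, both (L3) and (L4) hold for small $\varepsilon$. There are finitely many constraints, so one $\varepsilon$ serves for all. □

```
1  algorithm REDUCE(I)
2  Φ ← the skeleton of I
3  if Φ is unsatisfiable then reject
4  Q ← ∅
5  for each tight constraint of I do
6      compute its index (w,t) and add w to Q
7  return Q
```

Figure 1: Reduction from $\mathrm{Sat}(R,\Theta_S)$ to $\mathrm{All}(S)$.

We can now state the main result.

**Theorem 14** There is a relation $R$, defined by Horn DLRs and one DLR with two convex disjuncts, that has the following properties.

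1. $\mathrm{Sat}(R,\emptyset)$ is polynomial.
2. Let $k\ge1$, and let $L_T\in\mathrm{NP}$ for each non-empty $T\subseteq\{1,\dots,k\}$. Then there are rationals $\tau_1,\dots,\tau_k$ such that, for every $S\subseteq\{1,\dots,k\}$, the problems $\mathrm{Sat}(R,\Theta_S)$ and $\mathrm{All}(S)$ are polynomial-time Turing equivalent. They are many-one equivalent whenever $\mathrm{All}(S)$ has a negative instance.

**Proof:** Take $R$ from Definition 6. It depends on neither $k$ nor the languages. Lemma 8 gives one reduction.

For the other, use the algorithm in Figure 1. It runs in polynomial time by Theorem 2 and Lemmas 3(1) and 10. If it rejects, then $I$ is unsatisfiable. Otherwise, by Lemmas 12 and 13, $Q$ is an instance of $\mathrm{All}(S)$ that is positive iff $I$ is satisfiable. To obtain a many-one reduction, output a fixed negative instance in place of rejecting.

If $S=\emptyset$, no constraint is active, by Lemma 10. So $Q$ is empty, and $I$ is satisfiable iff its skeleton is. This proves the first property. □

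**Corollary 15** The following hold, with reductions and equivalences in the polynomial-time Turing sense.

1. For every $L\in\mathrm{NP}$ there is a rational $\tau$ such that $\mathrm{Sat}(R,\{\tau\})$ is equivalent to $L$.
2. If $L_T$ reduces to $L_{T'}$ whenever $T\subseteq T'$, then $\mathrm{Sat}(R,\Theta_S)$ is equivalent to $L_S$ for every non-empty $S$.
3. For every $k$ there are $k$ dates that together give an NP-complete problem, while every proper subset of them gives a polynomial one.
4. If P≠NP, then $\mathrm{Sat}(R,\{\tau\})$ is neither polynomial nor NP-complete for some rational $\tau$.
5. If P≠NP, it is undecidable for a given rational $\tau$ whether $\mathrm{Sat}(R,\{\tau\})$ is polynomial.

**Proof:** $L_S$ reduces to $\mathrm{All}(S)$, and $\mathrm{All}(S)$ can be decided with oracles for the $L_T$ with $T\subseteq S$. This gives (2), and (1) is the case $k=1$. For (3), let $L_{\{1,\dots,k\}}$ be NP-complete and let the other languages be empty. For (4), apply (1) to a language in $\mathrm{NP}\setminus\mathrm P$ that is not NP-hard under Turing reductions (Ladner 1975).

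For (5), let $M$ be a Turing machine. Let $L$ consist of the satisfiable positive one-in-three instances $v$ such that $M$ halts on empty input within $|v|$ steps. If $M$ never halts, $L$ is empty. Otherwise $L$ is NP-complete. A program for $\mathrm{par}$, and hence the date, can be computed from $M$. A decision procedure would therefore solve the halting problem. □

## Comparison

The endpoint formulas of ORD-Horn are integral clauses whose constants are all 0. The four metric formalisms that Jonsson and Bäckström express as Horn DLRs also consist of integral clauses, provided that their constants are integers. They are simple temporal constraints (Dechter, Meiri, & Pearl 1991), the formulas of Koubarakis (1992), the single-interval formulas of Meiri (1991), and the TimeGraph II formulas (Gerevini, Schubert, & Schaeffer 1993). Lemma 8 uses no integral clauses. Theorem 14 therefore remains true if the integral clauses are restricted to any selection of these formalisms, for instance to ORD-Horn alone.

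Several neighbouring families have a dichotomy between P and NP-complete:

- subclasses of Allen's algebra (Krokhin, Jeavons, & Jonsson 2003);
- finite languages first-order definable in $(\mathbb Q,<)$ (Bodirsky & Kára 2010);
- finite languages first-order definable in $(\mathbb Z,<)$ (Bodirsky, Martin, & Mottet 2018; Pieper 2026);
- finite DLR-definable languages that contain addition (Bodirsky, Jonsson, & von Oertzen 2012; Jonsson & Thapper 2016).

Bodirsky and Mamino (2017) survey constraint satisfaction over numeric domains. Corollary 15 shows that, unless P=NP, addition in the last item cannot be replaced by ORD-Horn. The dichotomy of Nebel and Bürckert thus does not extend to DLR-definable extensions of their algebra. One non-Horn clause is the least that could cause this failure: if (L4) is deleted, every choice of dates is tractable by Theorem 2.

Bodirsky and Grohe (2008) showed that every computational problem is polynomial-time Turing equivalent to some infinite-domain constraint satisfaction problem. The broad plan of letting an instance spell out words, whose membership then decides satisfiability, goes back to their work. Their structures are built from the given problem, with no requirement of definability in linear arithmetic. Here the relations are fixed finite sets of DLRs, they must coexist with order and disequations, and the problem enters only through one rational number.

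## Discussion

The relation $R$ has very large arity and refers to absolute positions on the time line. It is not meant for applications. It shows that the known classification results cannot be extended to all DLR-definable languages containing ORD-Horn. It also shows that the compatibility of tractable extensions cannot be checked a bounded number at a time, by Corollary 15(3), unless P=NP.

The restriction to integer constants in the surrounding clauses is essential for this $R$. If all rational constants are allowed, every date is available and the problem is NP-complete. Our result does not settle whether a dichotomy holds for all DLR-definable extensions of ORD-Horn that contain every rational difference constraint.

We have worked over the reals, and the proof of Lemma 10 uses irrational speeds. The theorem holds equally for rational time, since a satisfiable finite set of DLRs has a rational solution.

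## Conclusion

We have constructed a tractable extension of ORD-Horn and integer difference constraints by one relation with one non-Horn clause. Naming a single rational date can give this formalism any polynomial-time Turing degree in NP. With several dates, any monotone pattern of such degrees can be obtained. Unless P=NP, the DLR-definable extensions of ORD-Horn therefore have neither a complexity dichotomy nor a decidable criterion for tractability.
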